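# On the Number of Instruments and the Optimal Power of Mixed Frequency Specification Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of time averaging against mixed data sampling (MIDAS) weights rely on a few aggregates of the high-frequency variable, used as instruments or as added regressors. We study which aggregates are needed, and what power is attainable, when the alternative contains every decreasing weight vector. The main finding is that $m$ decreasing weights behave like $O(\log m)$ free parameters, even if the regressor is arbitrarily ill-conditioned. Their statistical dimension is at most $2\log(2m)$ for every stationary regressor, and the constant 2 is sharp. After the time average is partialled out, the same order holds for a wide class that includes ARMA and ARFIMA regressors of fixed order, uniformly in their coefficients. It follows that $O(\log m)$ data-driven instruments retain a share of order at least $1/\log m$ of every alternative. An exact test detects an omitted variance of order $\sqrt{\log m}/T$, which is the minimax rate. In contrast, any $p$ instruments with predetermined weights may retain a share of only $O((p/m)^{1/6})$.

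*Key words:* Mixed data sampling regression model; instrumental variable; specification test; monotone weights; statistical dimension; minimax rate.

## 1 Introduction

A regressor observed $m$ times per period has to be aggregated before it can explain a variable observed once per period. Time averaging fixes the aggregation weights in advance. The MIDAS model of Ghysels et al. (2004) estimates them, typically giving more weight to recent observations. A specification test should tell us whether the fixed weights are adequate, even when $m$ exceeds the sample size $T$.

Andreou et al. (2010) proposed a Durbin-Wu-Hausman (DWH) test for this purpose. Miller (2018) proposed variable addition tests (VAT), and Groenvik and Rho (2018) gave a self-normalized version. Liu and Rho (2019) asked how the instruments should be chosen, and recommended two aggregates with geometric and linear weights. For i.i.d. or AR(1) regressors and a one-parameter family of alternatives, they showed that the covariance between these instruments and the regression error is $O(m^{-1})$. They studied power by simulation and left general data generating processes open. However, such a test has power only to the extent that its instruments are correlated with the signal omitted by time averaging. To our knowledge, no small set of instruments has been shown to guarantee this for general regressors.

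The closest theory comes from order-restricted inference, which treats orthogonal designs. Bartholomew (1959) derived the likelihood ratio test against a monotone trend, and Abelson and Tukey (1963) found the best single contrast. The monotone cone has statistical dimension $1+1/2+\cdots+1/m$ (Amelunxen et al., 2014), and its squared minimax testing radius is of order $\sqrt{\log m}$ (Wei et al., 2019). Soloff et al. (2019) allow exchangeable noise but keep the orthogonal design. For correlated designs, the general bound multiplies the dimension by the condition number of the covariance matrix (Amelunxen et al., 2020), and work on monotone regression coefficients assumes a bounded spectrum (Yi and Neykov, 2021). The general bound says nothing about nearly integrated or overdifferenced regressors, whose condition numbers can be of order $m^2$ or larger.

In this paper, we show that stationarity can take the place of conditions on the eigenvalues. Section 2 presents the dimension bounds, the instruments and the test. Section 3 shows that the detection rate is optimal, that the instruments must depend on the data, and that their number is nearly minimal. All proofs are in the appendices.

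We use the following notation. Let $\mathbf x_t=(x_t,x_{t-1/m},\ldots,x_{t-(m-1)/m})'$ and $X=[\mathbf x_1,\ldots,\mathbf x_T]'$, with $m\ge4$. The vector $\mathbf j\in\mathbb R^T$ consists of ones, and $\mathbf 1_k\in\mathbb R^m$ has $k$ ones followed by zeros. The projection onto the columns of $A$ is $P_A$, and $M_A=I-P_A$. We write $\|g\|_\Phi^2=g'\Phi g$. For a closed convex cone $K$, $\Pi_K$ is the projection onto $K$. Its *statistical dimension* is $d(K)=E\|\Pi_K\xi\|^2$, where $\xi$ is standard normal. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Choice of Instrumental Variables Based on Monotone Regression

Let the high-frequency regressor be covariance stationary, with $\Phi=\mathrm{Var}(\mathbf x_t)$ positive definite. Consider
$$y_t=\beta_0+\mathbf x_t'b+u_t,\qquad t=1,\ldots,T.$$
For a predetermined $\pi_0$, we test
$$H_0:\ b\in\mathrm{span}(\pi_0)\qquad\text{versus}\qquad H_a:\ b=\beta_1\pi,\quad \pi_1\ge\cdots\ge\pi_m\ge0,\quad \textstyle\sum_j\pi_j=1 .$$
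The slope $\beta_1$ may have either sign. The variance omitted by the null model is
$$\Delta^2(b)=\min_{a}\|b-a\pi_0\|_\Phi^2 .$$

Every decreasing weight vector is a nonnegative combination of the $\mathbf 1_k$. Thus $b$ or $-b$ lies in
$$\mathcal K=\Big\{a_0\pi_0+\sum_{k=1}^m a_k\mathbf 1_k:\ a_0\in\mathbb R,\ a_1,\ldots,a_m\ge0\Big\}.$$
Let $X^A=[\mathbf j,X\pi_0]$ and $M=M_{X^A}$. The omitted signals form the cones
$$K=M_{\Phi^{1/2}\pi_0}\Phi^{1/2}\mathcal K\quad\text{in the population},\qquad \widehat K=MX\mathcal K\quad\text{in the sample}.$$
Write $d=d(K)$ and $\widehat d=d(\widehat K)$. The number $\widehat d$ is the expected reduction in the residual sum of squares when decreasing weights are fitted to standard normal noise. It plays the role of the degrees of freedom of the alternative.

**Assumption 1.** One of the following holds, and $L$ is defined accordingly.

(a) *No effect.* $\pi_0=0$. There is no condition on $\Phi$, and $L=\log m$.

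(b) *Flat aggregation.* $\pi_0=\mathbf 1_m/m$. There is a positive semidefinite circulant matrix $\Gamma\preceq\kappa\Phi$, with $\kappa\ge1$. Among the vectors supported on the first $\lfloor m/2\rfloor$ coordinates, $g'\Phi g\le g'\Gamma g$ holds on a subspace of codimension at most $\nu$. Here $L=\kappa\log m+\nu$.

(c) *End-of-period sampling.* $\pi_0$ is supported on the first $n<m$ coordinates, and the variance inflation factors satisfy $\Phi_{jj}(\Phi^{-1})_{jj}\le\kappa$ for $j\le n+1$. Here $L=\kappa n^2\log m$.

Assumption 1(b) does not restrict the condition number of $\Phi$, as the next result shows.

**Proposition 1.** Assumption 1(b) holds in the following cases.

(a) The autocovariances vanish beyond lag $m/2$ and are otherwise arbitrary. Then $\kappa=2$ and $\nu=0$.

(b) The spectral density is
$$|\theta(e^{i\omega})|^2\,f_0(\omega)\prod_{l=1}^s|1-\phi_le^{i\omega}|^{-2\delta_l}.$$
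Here $\theta$ is any polynomial of degree at most $m/4$, the $\phi_l$ are complex with $|\phi_l|\le1$, and $0\le\delta_l\le1$. The function $f_0$ is positive and satisfies $f_0(\omega)\le H(1+m|\omega-\omega'|)^Hf_0(\omega')$, with distance measured on the circle. Then $\nu=2s$, and $\kappa$ depends only on $s$ and $H$.

(c) The regressor is a sum of uncorrelated components. Each component is as in (a) or (b), has a circulant covariance matrix ($\kappa=1$, $\nu=0$), or has a covariance matrix of rank $\nu$ ($\kappa=1$). Then $\kappa$ is the largest of the component values and $\nu$ is their sum.

In particular, $L=O(\log m)$ for stationary ARMA and ARFIMA regressors of fixed order, however close their roots are to the unit circle.

**Theorem 1.** (a) If $\pi_0=0$, then every stationary regressor satisfies
$$d\le 2\log(2m).$$
For differenced white noise, $d=(2+o(1))\log m$.

(b) Under Assumption 1, $d\le CL$.

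**Remark 1.** Some condition is necessary for flat aggregation. Let $e_0,\ldots,e_{m-1}$ be orthonormal random variables, let $e_m=-e_0$, and let the $j$-th entry of $\mathbf x_t$ be $e_{j-1}-e_j$. This gives a positive definite Toeplitz $\Phi$. We have $\mathbf 1_k'\mathbf x_t=e_0-e_k$ and $\mathbf 1_m'\mathbf x_t=2e_0$. Hence $K$ is an orthant of dimension $m-1$, and $d=(m-1)/2$.

The sample covariance matrix is not Toeplitz, and it is singular when $m\ge T$. To carry Theorem 1 over to the sample, we only require that the variance of each single aggregate be estimated well.

**Assumption 2.** There is an effective sample size $T_e$ such that, for each $g\in\mathbb R^m$ and $\varepsilon\in(0,1)$,
$$P\Big(\big|T^{-1}\|M_{\mathbf j}Xg\|^2-\|g\|_\Phi^2\big|>\varepsilon\|g\|_\Phi^2\Big)\le2e^{-T_e\varepsilon^2}.$$

For Gaussian regressors we may take $T_e=T/(16\tau)$, where $\tau$ bounds the eigenvalues of the correlation matrices of all the vectors $Xg$ (Appendix C). In Proposition 1(a), $\tau\le2$. For persistent regressors, $\tau$ is allowed to grow with $T$.

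**Theorem 2.** Suppose Assumptions 1 and 2 hold and $T_e\ge CL^2$. Then $\widehat d\le CL$ with probability at least $1-Ce^{-cT_e/L}$.

When $L=O(\log m)$, the frequency ratio may therefore be as large as $\exp(c\sqrt{T_e})$.

We now construct the instruments. They are the leading principal components of monotone fits to pure noise.

**Algorithm 1** [Instruments]

1. For $\xi\sim N(0,I_T)$, compute $\Pi_{\widehat K}\xi$, the nonnegative least squares fit of $\xi$ on $MX\mathbf 1_1,\ldots,MX\mathbf 1_m$.
2. Form $G=E[(\Pi_{\widehat K}\xi)(\Pi_{\widehat K}\xi)'\mid X]$. Its trace is $\widehat d$.
3. Let the columns of $Z$ be the eigenvectors of $G$ with eigenvalue greater than $1/4$.

These columns have the form $MX\Upsilon$, so they are residualized linear aggregates of the regressor. They are to be tested jointly, as added variables or as overidentifying instruments next to $X^A$. With i.i.d. $N(0,\sigma^2)$ errors, the resulting $F$ test has noncentrality $\|P_ZMXb\|^2/\sigma^2$. An observer who knew the true weights would obtain $\|MXb\|^2/\sigma^2$.

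The best rate is reached by fitting the weights to $y$ itself. This is the double cone test of Sen and Meyer (2017), applied to $\widehat K$.

**Algorithm 2** [Test]

1. Compute $R(y)=\max\{\|\Pi_{\widehat K}y\|^2,\|\Pi_{\widehat K}(-y)\|^2\}/\|My\|^2$.
2. Reject $H_0$ if $R(y)$ exceeds the $1-\alpha$ quantile of $R(\xi)$ given $X$.

Neither algorithm uses $\Phi$, $\sigma$, $L$ or $T_e$. The matrix $G$ and the quantile can be simulated to any accuracy, and we treat them as exact.

**Theorem 3.** (a) For every $X$, Algorithm 1 returns at most $4\widehat d$ instruments, and
$$4\widehat d\,\|P_ZMXb\|^2\ge\|MXb\|^2\qquad\text{for all }b\in\mathcal K\cup(-\mathcal K).$$
On the event of Theorem 2, at most $CL$ instruments thus retain a share of at least $c/L$ of every alternative.

(b) Let $u\mid X\sim N(0,\sigma^2I_T)$ and $\alpha\in(0,1/2)$. Algorithm 2 has level $\alpha$ conditionally on $X$. Suppose also that Assumptions 1 and 2 hold and $\min(T,T_e)\ge C_\alpha L^2$, where $C_\alpha$ depends only on $\alpha$. Then its power is at least $1-\alpha$ against every $b$ in $H_a$ with
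$$\Delta^2(b)\ge C_\alpha\,\sigma^2\,\frac{\sqrt L}{T}.$$

**Remark 2.** Serially correlated or non-Gaussian errors can be handled at the rate $L/T$. Suppose $E(u\mid X)=0$ and $\mathrm{Var}(u\mid X)\preceq\bar\sigma^2I$ with $\bar\sigma$ known. By Markov's inequality, rejecting when $y'Gy>\bar\sigma^2\widehat d/\alpha$ has level $\alpha$. By (B.1) below and the triangle inequality, the power is at least $1-\alpha$ once $\|MXb\|^2>8\bar\sigma^2\widehat d/\alpha$.

## 3 Comparison with Other Instruments and Tests

For instruments $\Upsilon'\mathbf x_t$, where $\Upsilon$ is $m\times p$, define the share of the omitted variance that they explain by
$$\psi(\Upsilon,b)=1-\frac{\min\{\|b-g\|_\Phi^2:\ g\in\mathrm{span}(\Upsilon,\pi_0)\}}{\Delta^2(b)} .$$
The population noncentrality of the VAT is $\psi\,T\Delta^2/\sigma^2$.

**Theorem 4.** (a) *The rate is optimal.* Let the regressor be i.i.d. $N(0,1)$ and let the errors be as in Theorem 3(b). Take any null in Assumption 1, with $n\le\sqrt m$ in case (c). Let $m\ge C$ and $T\ge\log m$. For every test, the size and the largest type II error over $H_a\cap\{\Delta^2\ge c\sigma^2\sqrt{\log m}/T\}$ add up to at least $1/2$.

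(b) *Predetermined instruments fail.* For every $\pi_0$ and every $m\times p$ matrix $\Upsilon$, there are a moving average regressor of order at most $m/2$ and a $k$ such that
$$\psi(\Upsilon,\mathbf 1_k/k)\le C(p/m)^{1/6}.$$

(c) *Too few instruments fail, even if $\Phi$ is known.* Let $\pi_0$ be flat and $m=N^{p+1}$ for an integer $N\ge8$. There is a positive definite circulant $\Phi$ such that every $m\times p$ matrix $\Upsilon$ has $\psi(\Upsilon,b)\le50\,m^{-2/(p+1)}$ for some $b$ in $H_a$.

By part (a), white noise is least favorable, up to constants, among the regressors covered by Theorem 3 with $L=O(\log m)$.

Part (b) applies to the weights of Miller (2018) and Liu and Rho (2019), and to any fixed selection of lags. Its regressors can be taken Gaussian with $\kappa=2$, $\nu=0$ and $\tau\le2$. On those same regressors, Algorithm 1 retains a share $c/\log m$.

In part (c), take $N=p+1$. Then $p\sim\log m/\log\log m$ and the share is $o(1/\log m)$. The number of instruments in Theorem 3(a) is therefore minimal up to a factor of order $\log\log m$.

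**Remark 3.** The DWH statistic tests a single added variable, the first-stage fit of the time average. Part (c) with $p=1$ thus applies to it, however many aggregates enter the first stage. This is why the instruments of Algorithm 1 are tested jointly.

## 4 Conclusion

Testing time averaging against all decreasing weights costs only $O(\log m)$ degrees of freedom, for regressors with very general dynamics. The detection rate is no worse than for white noise, and suitable instruments can be computed from the regressor alone. No small predetermined set of instruments has a comparable guarantee.

Some questions remain. We have not determined whether the share $1/\log m$ is the best possible with $O(\log m)$ instruments. The optimal rate is proved for i.i.d. normal errors, while Remark 2 gives the rate $\log m/T$ for general errors. Integrated regressors and hump-shaped weights are not covered.

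## Appendix A: Statistical Dimension of Decreasing Weights

For a closed convex cone $K$ with polar $K^\circ$, we have $z-\Pi_Kz\in K^\circ$ and
$$\|\Pi_Kz\|=\mathrm{dist}(z,K^\circ)=\sup_{f\in K,\,\|f\|\le1}\langle z,f\rangle,$$
$$\|\Pi_Kz\|^2=\|z\|^2-\mathrm{dist}^2(z,K)=\sup_{f\in K}\{2\langle z,f\rangle-\|f\|^2\}.$$
Let $\gamma$ be the standard Gaussian measure. We use four known inequalities.

- **(G1)** (Anderson, 1955.) The probability that a centered Gaussian vector lies in a symmetric closed convex set does not decrease when its covariance matrix decreases.
- **(G2)** (Royen, 2014.) For symmetric closed convex sets, $\gamma(B_1\cap B_2)\ge\gamma(B_1)\gamma(B_2)$.
- **(G3)** (Talagrand, 1996.) $E\,\mathrm{dist}^2(\xi,B)\le2\log(1/\gamma(B))$. This is the transportation inequality applied to $\gamma(\cdot\mid B)$.
- **(G4)** (Sudakov-Fernique; Adler and Taylor, 2007, Theorem 2.2.3.) Of two separable Gaussian processes with the same mean function, the one whose increments have larger variances has the larger expected supremum.

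**Lemma 1.** Let $\zeta\sim N(0,\Sigma)$ in $\mathbb R^m$, let $\mathcal A=\{z:\mathbf 1_k'z\ge0\text{ for all }k\}$, and let $q=P(\zeta\in\mathcal A)$.

(a) If $\Sigma=\Phi$, then $q\ge1/(2m)$.

(b) If $\Sigma$ is circulant and $\Sigma\mathbf 1_m=0$, then $q\ge1/m$.

(c) If $q>0$, then $\ell=\sqrt2\,E(\zeta\mid\zeta\in\mathcal A)$ satisfies
$$(\ell'g)^2\le4\log(1/q)\,g'\Sigma g\ \text{ for all }g,\qquad P\big(|\mathbf 1_k'\zeta|\le\mathbf 1_k'\ell\text{ for all }k\big)\ge q^2 .$$

Part (b) is the classical cycle lemma (Spitzer, 1956), and (a) is a variant of it. The symmetrization in (c) follows Milman and Pajor (2000).

*Proof.* (a) Take a centered stationary Gaussian sequence with the autocovariances of the regressor. Let $S_0=0,S_1,\ldots,S_{2m-1}$ be its partial sums, and suppose their minimum is at $j$. If $j<m$, then $S_{j+k}\ge S_j$ for all $k\le m$. If $j\ge m$, then $S_{j-k}\ge S_j$ for all $k\le m$. The law of the sequence is invariant under shifts, time reversal and change of sign. So each of these $2m$ events has probability $q$, and one of them must occur.

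(b) The coordinates of $\zeta$ sum to zero. The cyclic shift that starts just after a minimum of the partial sums therefore lies in $\mathcal A$. All $m$ shifts have the same law.

(c) By Jensen's inequality, $\exp\{\lambda E(g'\zeta\mid\zeta\in\mathcal A)\}\le q^{-1}\exp(\lambda^2g'\Sigma g/2)$ for all real $\lambda$. Optimizing over $\lambda$ gives the first bound.

Let $U,V$ be independent copies of $\zeta$, and put $F(u)=P(u+V\in\mathcal A,\ u-V\in\mathcal A)$. This function is log-concave (Prékopa, 1973). The vectors $(U\pm V)/\sqrt2$ are also independent copies of $\zeta$, so $EF(U)=q^2$ and $E[UF(U)]=q^2\ell$. Two applications of Jensen's inequality give
$$\log F(\ell)\ge q^{-2}E[F(U)\log F(U)]\ge\log q^2 .$$
Finally, $F(\ell)$ is the probability in the statement. ∎

In the rest of this appendix, $\mathbb R^m$ carries the inner product $\langle g,h\rangle=g'\Phi h$, and $\xi$ and $\gamma$ are standard for it. The space $\mathbb R^T$ keeps its usual inner product.

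**Lemma 2.** Under Assumption 1, there are a subspace $W\ni\pi_0$ and a vector $v\in W$ with
$$\dim W\le CL,\qquad \|v\|^2\le CL,\qquad \langle v,\pi_0\rangle=0,$$
such that the following holds. Let $r_k$ be the component of $\mathbf 1_k$ orthogonal to $W$, and let $w_k=\langle v,\mathbf 1_k\rangle$. Then

(i) the set $B=\{z:|\langle z,r_k\rangle|\le w_k\text{ for all }k\}$ has $\gamma(B)\ge e^{-CL}$;

(ii) $\|r_k\|\le2w_k$ for all $k$.

*Proof.* Enlarging $W$ decreases the covariance matrix of $(\langle\xi,r_k\rangle)_k$, so by (G1) it preserves (i). We first obtain (i). In each case we construct a vector $\ell$ and set $v=\Phi^{-1}\ell$, so that $\langle v,g\rangle=\ell'g$. We then add $v$ to $W$.

*Case (a).* Take $W=\{0\}$, and let $\ell=\ell^0$ be the vector of Lemma 1(c) for $\Sigma=\Phi$.

*Case (c).* Let $W$ consist of the vectors supported on the first $n$ coordinates. Define $\ell$ by
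$$\ell'g=(\ell^0)'g+\sum_{j\le n}\ell^0_j(g_{n+1}-g_j).$$
This functional vanishes on $W$. For $k\le n$, we have $r_k=0$ and $w_k=0$. For $k>n$, we have $w_k=\mathbf 1_k'\ell^0$. Thus (i) follows from case (a). Moreover, $(\ell_j^0)^2\le4\Phi_{11}\log(2m)$ and $g_j^2\le(\Phi^{-1})_{jj}\|g\|^2$. Hence $\|v\|^2\le C\kappa n^2\log m$.

*Case (b).* The vector $\mathbf 1_m$ is an eigenvector of $\Gamma$. Setting its eigenvalue to zero gives a circulant $\Gamma_0\preceq\kappa\Phi$, which agrees with $\Gamma$ on vectors with zero sum. Let $\ell$ be the vector of Lemma 1(c) for $\Sigma=\Gamma_0$. Then $\ell'\mathbf 1_m=0$ and $\|v\|^2\le4\kappa\log m$.

Let $E_1$ be the space of vectors supported on the first $\lfloor m/2\rfloor$ coordinates. It has a subspace $U$ of codimension at most $\nu+1$ on which $\|g\|^2\le g'\Gamma_0g$. In particular, $\Gamma_0$ is positive definite on $U$. Let $W_1$ be the $\Gamma_0$-orthogonal complement of $U$ in $E_1$, so that $\dim W_1\le\nu+1$. Writing $g\in E_1$ as $u+h$ with $u\in U$ and $h\in W_1$, we get
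$$\mathrm{dist}^2(g,W_1)\le\|u\|^2\le u'\Gamma_0u\le g'\Gamma_0g .$$
Both matrices are Toeplitz, so a shift $W_2$ of $W_1$ does the same for the last $\lfloor m/2\rfloor$ coordinates.

Put $W=W_1+W_2+\mathrm{span}(\mathbf 1_m)$. Then $\mathrm{dist}^2(g,W)\le g'\Gamma_0g$ on $\mathrm{span}\{\mathbf 1_k:k\le m/2\}$. The same holds on $\mathrm{span}\{\mathbf 1_k:k>m/2\}$, since replacing $\mathbf 1_k$ by $\mathbf 1_k-\mathbf 1_m$ changes neither side. By (G1) and Lemma 1, the constraints of $B$ with $k\le m/2$ hold with probability at least $m^{-2}$, and so do those with $k>m/2$. By (G2), $\gamma(B)\ge m^{-4}$.

*Property (ii).* The law $\gamma(\cdot\mid B)$ is centered. Let $S$ be its covariance operator, with eigenvalues $\lambda_i$. Its relative entropy with respect to $\gamma$ is $\log(1/\gamma(B))$. Since the Gaussian law maximizes entropy for a given covariance,
$$\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\le\log(1/\gamma(B))\le CL .$$
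So the eigenvectors with $\lambda_i<1/4$ span a space $W'$ of dimension at most $CL$. By the definition of $B$,
$$\tfrac14\,\mathrm{dist}^2(r_k,W')\le\langle r_k,Sr_k\rangle\le w_k^2 .$$
Replacing $W$ by $W+W'$ gives (ii) and keeps (i). ∎

Put $\rho_k=r_k/w_k$, with $\rho_k=0$ if $w_k=0$, so that $\|\rho_k\|\le2$. For $h\in W$ and $a\in[0,\infty)^m$, write
$$g(h,a)=h+\sum_ka_k\rho_k,\qquad |a|=\sum_ka_k.$$
Since $\mathbf 1_k-w_k\rho_k\in W$, every $g\in\mathcal K$ has a representation
$$g=g(h,a)\qquad\text{with}\qquad |a|=\langle v,g\rangle=\langle v,h\rangle. \tag{A.1}$$
Let $D^2=\|P_W\xi\|^2+\mathrm{dist}^2(\xi,B)$. By (G3), $ED^2\le CL$. Comparing $\xi$ with its nearest point in $B$ gives $\langle\xi,\sum a_k\rho_k\rangle\le|a|+\mathrm{dist}(\xi,B)\|\sum a_k\rho_k\|$. As $h$ is orthogonal to the $\rho_k$, it follows that for all $h$ and $a$,
$$\langle\xi,g(h,a)\rangle\le|a|+D\,\|g(h,a)\|. \tag{A.2}$$

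*Proof of Theorem 1.* (a) Lemma 1(a) gives $\gamma(K^\circ)\ge1/(2m)$. By (G3),
$$d=E\,\mathrm{dist}^2(\xi,K^\circ)\le2\log(2m).$$

For differenced white noise, $K$ is isometric to the cone generated by $e_0-e_1,\ldots,e_0-e_m$, with orthonormal $e_k$. Fix $s$, and let $I$ index the $s$ smallest of the standard normal coordinates $\xi_1,\ldots,\xi_m$. The vector $f=e_0-s^{-1}\sum_{k\in I}e_k$ lies in the cone. It has $\|f\|^2=1+1/s$ and $E\langle\xi,f\rangle\sim\sqrt{2\log m}$. Hence $\liminf d/\log m\ge2s/(s+1)$ for every $s$.

(b) The cone $K$ is isometric to $\{g\in\mathcal K:\langle g,\pi_0\rangle=0\}$. By (A.1) and (A.2), $\langle\xi,g\rangle\le(\|v\|+D)\|g\|$ on $\mathcal K$. Thus $d\le E(\|v\|+D)^2\le CL$. ∎

*Proof of Theorem 2.* Let $\Lambda=CL\ge\max(1,\log m)$ bound $\dim W$, $\|v\|^2$ and $ED^2$. Put $A=T^{-1/2}M_{\mathbf j}X$. Then $\widehat K\subset A\mathcal K$, so it suffices to bound $d(A\mathcal K)$.

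*Step 1: the good event.* Call $A$ an $\varepsilon$-isometry on a subspace if $|\|Ag\|^2-\|g\|^2|\le\varepsilon\|g\|^2$ there. By Assumption 2 and a $1/4$-net, this fails on a given $k$-dimensional subspace with probability at most $2\cdot9^ke^{-T_e\varepsilon^2/4}$. Let $\varepsilon=1/(8\sqrt\Lambda)$ and $s=\lceil48\Lambda\rceil$. We require $A$ to be

- an $\varepsilon$-isometry on $W+\mathrm{span}(\rho_k)$ for each $k$, and
- a $1/2$-isometry on the span of $W$ and any $2s$ or fewer of the $\rho_k$.

The probability of failure is at most
$$2m\,9^{\Lambda+1}e^{-T_e/(256\Lambda)}+2m^{2s}9^{\Lambda+2s}e^{-T_e/16}\le Ce^{-cT_e/L}$$
when $T_e\ge CL^2$. Fix $X$ in the good event.

*Step 2: a sample version of $v$.* Choose $h_0\in W$ such that $\widehat v=Ah_0$ satisfies $\langle\widehat v,Ah\rangle=\langle v,h\rangle$ for all $h\in W$. From $\|h_0\|^2/2\le\|\widehat v\|^2=\langle v,h_0\rangle$, we get $\|h_0\|\le2\sqrt\Lambda$ and $\|\widehat v\|^2\le2\Lambda$. Since $h_0\perp\rho_k$,
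$$|\langle\widehat v,A\rho_k\rangle|\le\varepsilon\|h_0\|\|\rho_k\|\le1/2.$$
So every $g\in\mathcal K$, represented as in (A.1), satisfies
$$|a|\le2\langle\widehat v,Ag\rangle,\qquad |a|^2\le8\Lambda\|Ag\|^2. \tag{A.3}$$

*Step 3: sparsification.* We use Maurey's sampling argument (Pisier, 1981). If $a\neq0$, draw $s$ independent indices with probabilities $a_k/|a|$, and let $\tilde a$ put mass $|a|/s$ on each draw. If $a=0$, let $\tilde a=0$. Set $\tilde g=g(h,\tilde a)$. Then $E\tilde g=g$ and $|\tilde a|=|a|$. Since $\|A\rho_k\|^2\le6$, (A.3) gives
$$\tfrac12E\|\tilde g\|^2\le E\|A\tilde g\|^2\le\|Ag\|^2+6|a|^2/s\le2\|Ag\|^2 .$$
Let $\mathcal S$ be the set of pairs $(h,a)$ in which $a$ has at most $s$ nonzero entries. For every $z\in\mathbb R^T$, (A.3) and averaging over $\tilde a$ yield
$$\begin{aligned}\|\Pi_{A\mathcal K}(z-4\widehat v)\|^2&=\sup_{g\in\mathcal K}\{2\langle z,Ag\rangle-8\langle\widehat v,Ag\rangle-\|Ag\|^2\}\\&\le\sup_{(h,a)\in\mathcal S}\{2\langle z,Ag(h,a)\rangle-4|a|-\tfrac14\|g(h,a)\|^2\}.\end{aligned}$$

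*Step 4: comparison with the population.* Let $z\sim N(0,I_T)$. Any two vectors $g,g^*$ indexed by $\mathcal S$ satisfy $\|A(g-g^*)\|\le2\|g-g^*\|$. By (G4) and (A.2), the expectation of the last supremum is at most
$$E\sup_{\mathcal S}\{4\langle\xi,g\rangle-4|a|-\tfrac14\|g\|^2\}\le E\sup_{t\ge0}\{4Dt-\tfrac14t^2\}=16\,ED^2 .$$
Projections are 1-Lipschitz, so $\widehat d\le32\,ED^2+32\|\widehat v\|^2\le96\Lambda$. ∎

## Appendix B: The Instruments and the Test

*Proof of Theorem 3.* Write $\Pi=\Pi_{\widehat K}$ and $f=MXb$. By symmetry, assume $f\in\widehat K$.

(a) Since $\mathrm{tr}\,G=\widehat d$, at most $4\widehat d$ eigenvalues exceed $1/4$. Since $\xi-\Pi\xi\in\widehat K^\circ$, we have $f'\xi\le f'\Pi\xi$. Therefore
$$f'Gf\ge E\max(f'\xi,0)^2=\tfrac12\|f\|^2. \tag{B.1}$$
On the other hand, $f'Gf\le\widehat d\,\|P_Zf\|^2+\frac14\|f\|^2$. The two bounds give the claim.

(b) Under $H_0$, $R(y)=R(u/\sigma)$, which gives the level. The passage from dimension to power is known for fixed variance (Wei et al., 2019). We give a short proof for the studentized statistic.

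Take $\sigma=1$. By Theorem 2 and the net bound on $\mathrm{span}(b,\pi_0)$, we have
$$\widehat d\le\Lambda:=CL\qquad\text{and}\qquad\|f\|^2\ge T\Delta^2/2$$
with probability at least $1-\alpha/4$. Fix such an $X$. The vector $\xi=Mu$ is standard normal on a space of dimension $N\ge T-2$ that contains $\widehat K$. Put
$$a=6/\sqrt\alpha,\qquad t=(\widehat d+a\sqrt\Lambda)/N,\qquad Q=\|\Pi\xi\|^2-t\|\xi\|^2 .$$
Then $EQ=-a\sqrt\Lambda$. The gradient of $\|\Pi\xi\|^2$ is $2\Pi\xi$, so its variance is at most $4\widehat d$ by the Gaussian Poincaré inequality. For $C_\alpha$ large, $t\le1/2$ and the standard deviation of $Q$ is at most $2\sqrt\Lambda+t\sqrt{2N}\le3\sqrt\Lambda$. By Chebyshev's inequality,
$$P(-2a\sqrt\Lambda<Q<0)\ge1-\alpha/4 .$$
Applied to $\xi$ and $-\xi$, this shows that the critical value is at most $t$.

Since $\widehat K+f\subset\widehat K$, we have $\mathrm{dist}(\xi+f,\widehat K)\le\mathrm{dist}(\xi,\widehat K)$. Hence
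$$\|\Pi(\xi+f)\|^2-t\|\xi+f\|^2\ge Q+(1-t)(\|f\|^2+2f'\xi).$$
The right side exceeds $\|f\|^2/4-2a\sqrt\Lambda$ with probability at least $1-\alpha/4-16/\|f\|^2$. For $C_\alpha$ large, this lower bound is positive and $16/\|f\|^2\le\alpha/2$. The test then rejects with probability at least $1-\alpha$. ∎

## Appendix C: Verification of the Assumptions

Identify $g\in\mathbb R^m$ with the polynomial $g(z)=\sum_jg_jz^{j-1}$. Polynomials are evaluated at $z=e^{i\omega}$, integrals use normalized measure on the circle, and $\omega_j=2\pi j/m$. For nonnegative weights $\lambda_j$, the form $\sum_j\lambda_j|g(\omega_j)|^2$ is given by a positive semidefinite circulant matrix.

*Proof of Proposition 1.* (a) By the Fejér-Riesz theorem, $g'\Phi g=\int|g\theta|^2$ with $\deg\theta\le m/2$. Define
$$g'\Gamma g=m^{-1}\sum_{j=1}^m|(g\theta)(\omega_j)|^2.$$
This is the squared norm of the coefficients of $g\theta$ after folding modulo $m$. At most two coefficients are folded together, so $\Gamma\preceq2\Phi$. If $\deg g<\lfloor m/2\rfloor$, no folding occurs and the two forms agree.

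(b) The argument uses weighted polynomial inequalities of the type in Mastroianni and Totik (2000). Constants here may depend on $H$ and $s$. Call a positive function *tame* if it satisfies the condition imposed on $f_0$, with $H$ replaced by such a constant. The functions $t_l=|1-\phi_lz|+1/m$ are tame. So are
$$v=f_0\prod_lt_l^{-2\delta_l},\qquad v_1=v\prod_lt_l^2 .$$

For a smooth compactly supported $\chi$, the kernel $k(\omega)=\sum_n\chi(n/m)e^{in\omega}$ satisfies $|k(\omega)|\le C_Nm(1+m|\omega|)^{-N}$ for every $N$. If $\chi=1$ on $[0,2]$, then $P=P*k$ for every polynomial $P$ of degree at most $2m$. For tame $w$, the Cauchy-Schwarz inequality gives
$$|P(\omega)|^2w(\omega)\le Cm\int|P(\omega')|^2w(\omega')(1+m|\omega-\omega'|)^{-2}\,d\omega'. \tag{C.1}$$
Next let $\chi=1$ on $[0,3/4]$, with support in $(-1/8,7/8)$. If $\deg P\le3m/4$, then $P(\omega)=m^{-1}\sum_jP(\omega_j)k(\omega-\omega_j)$. The same argument, followed by integration, gives
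$$\int|P|^2w\le Cm^{-1}\sum_j|P(\omega_j)|^2w(\omega_j). \tag{C.2}$$

Define $g'\Gamma g=C_1m^{-1}\sum_j|(g\theta)(\omega_j)|^2v(\omega_j)$. Summing (C.1) over the $\omega_j$ gives
$$g'\Gamma g\le CC_1\int|g\theta|^2v\le CC_1\,g'\Phi g,$$
because $|\theta|^2v$ is at most the spectral density.

Now let $\deg g<\lfloor m/2\rfloor$, and let $g$ be divisible by $\prod_l(1-\phi_lz)$. This imposes at most $2s$ real linear conditions. Write $P=g\theta=Q\prod_l(1-\phi_lz)$. Since $\delta_l\le1$, we have $g'\Phi g\le\int|Q|^2v_1$.

By (C.1), $\sup|Q|^2v_1\le Cm\int|Q|^2v_1$. The set where some $|1-\phi_lz|<\varepsilon/m$ has measure at most $C\varepsilon/m$. For a small constant $\varepsilon$, it therefore carries at most half of $\int|Q|^2v_1$. Off this set, $t_l\le(1+1/\varepsilon)|1-\phi_lz|$, so $|Q|^2v_1\le C|P|^2v$. By (C.2), for $C_1$ large,
$$g'\Phi g\le C\int|P|^2v\le g'\Gamma g.$$

(c) For a circulant component take $\Gamma$ equal to its covariance matrix, and for a low-rank component take $\Gamma=0$. Then add the matrices $\Gamma$ and intersect the subspaces. ∎

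*Assumption 2 for Gaussian regressors.* Let $\|g\|_\Phi=1$. Then $T^{-1}\|M_{\mathbf j}Xg\|^2$ is a weighted sum of independent $\chi^2_1$ variables. The weights lie in $[0,\tau/T]$ and their sum lies in $[1-\tau/T,1]$. By Laurent and Massart (2000, Lemma 1), the deviation from the mean exceeds $2\sqrt{x\tau/T}+2x\tau/T$ with probability at most $2e^{-x}$. For $x=T\varepsilon^2/(16\tau)$, this threshold is at most $5\varepsilon/8$. We may assume $x\ge\log2$, and then the bias is at most $\tau/T\le\varepsilon/8$. ∎

## Appendix D: Lower Bounds

*Proof of Theorem 4(a).* Let $k_1<\cdots<k_J$ be the powers of 4 in $[2\sqrt m,m/2]$, so that $c\log m\le J\le\log m$. Let $V$ have columns $\mathbf 1_{k_i}/\sqrt{k_i}$. The entries of $V'V$ are $2^{-|i-j|}$, so $V'V\preceq3I$.

For $a\ge0$, the vector $b=Va$ is decreasing and $\Delta^2(b)\ge\|a\|^2/2$. For the flat null, this holds because $b$ is supported on half of the coordinates. For the other two nulls, it follows by summing $b_j^2$ over $j>\sqrt m$.

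Since $T\ge J$, we have $\|XV\|^2_{\rm op}\le C_1T$ with probability at least $0.9$. On this event, with $\beta_0=0$, the vector $y$ can be simulated from one observation of $N(a,\sigma_1^2I_J)$, where $\sigma_1^2=\sigma^2/(C_1T)$. To do so, multiply the observation by $XV$ and add independent normal noise.

We use a standard sparse prior, as in Baraud (2002). Take $s=\lfloor\sqrt J\rfloor$ disjoint blocks of $s$ indices. In each block, independently set one uniformly chosen coordinate of $a$ to $\sigma_1/\sqrt{10}$. Set all other coordinates to zero. The $\chi^2$ divergence of the mixture from the null is
$$\big(1+(e^{0.1}-1)/s\big)^s-1<0.12 .$$
The two laws of $(X,y)$ are thus within $0.1+\frac12\sqrt{0.12}<\frac12$ in total variation. Every alternative in the prior has $\Delta^2\ge s\sigma_1^2/20\ge c\sigma^2\sqrt{\log m}/T$. ∎

For the remaining parts, put $\tilde g(z)=(1-z)g(z)$, so that $\tilde{\mathbf 1}_k=1-z^k$.

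*Proof of Theorem 4(b).* Let $\eta=C(p/m)^{1/6}$. We may assume $\eta<1$. Let $q=\lfloor m/2\rfloor$, and let $F(\omega)=\sum_{|j|<q}(1-|j|/q)e^{ij\omega}$ be the Fejér kernel. Each probability measure $\lambda$ on the circle defines a moving average of order at most $q$ through
$$\|g\|_\Phi^2=\int F*|\tilde g|^2\,d\lambda .$$
Let $\mathcal V=\mathrm{span}(\Upsilon,\pi_0)$. It suffices to find $k$ and $\lambda$ with $\min_{g\in\mathcal V}\|\mathbf 1_k-g\|^2_\Phi\ge(1-\eta)\|\mathbf 1_k\|_\Phi^2$. Suppose there are none.

The expression $\|\mathbf 1_k-g\|_\Phi^2-(1-\eta)\|\mathbf 1_k\|_\Phi^2$ is convex in $g$. It is linear and continuous in $\lambda$, which ranges over a weakly compact convex set. Its infimum over $g$ therefore attains a negative maximum over $\lambda$. By the minimax theorem (Sion, 1958), some $g_k\in\mathcal V$ makes the expression negative for all $\lambda$.

Take point masses for $\lambda$ and apply Jensen's inequality. With $h_k=F*\tilde g_k$ and $t=1-k/q$, for $k<q$ we obtain
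$$|1-te^{ik\omega}-h_k(\omega)|^2\le(1-\eta)(2-2t\cos k\omega)\quad\text{for all }\omega .$$
Let $\varepsilon=\eta/8$ and $k\le q\varepsilon^2/2$. Then $1-t\cos x\le\varepsilon^2$ for $|x|\le\varepsilon$. The last display has three consequences:

- $|h_k|\le4$ everywhere;
- $|h_k|\le3\varepsilon$ where $k\omega$ is within $\varepsilon$ of $0$ modulo $2\pi$;
- $\mathrm{Re}\,h_k\ge2-\varepsilon^2-2\sqrt{1-\eta}\ge\eta-\varepsilon^2$ where $k\omega$ is within $\varepsilon$ of $\pi$ modulo $2\pi$.

Let $\varphi_0$ be the $2\pi$-periodic triangular bump of height 1 supported on $[-\varepsilon,\varepsilon]$. Put $\varphi(x)=\varphi_0(x-\pi)-\varphi_0(x)$ and $\varphi_k(\omega)=\varphi(k\omega)$ for $k\ge1$. Then
$$\int\varphi_k\,\mathrm{Re}\,h_k\ge\frac{\varepsilon}{2\pi}\cdot\frac\eta2.$$
All the functions $\mathrm{Re}\,h_k$ lie in one real space of dimension at most $p+1$. The projection of each $\varphi_k$ onto this space therefore has squared $L^2$ norm at least $c\eta^4$.

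The Fourier coefficients of $\varphi_0$ are nonnegative and sum to 1. Hence $\widehat\varphi(0)=0$ and $\sum_n|\widehat\varphi(n)|\le2$. For any real function $e$ of unit $L^2$ norm,
$$\Big(\sum_k\Big|\int\varphi_ke\Big|^2\Big)^{1/2}\le\sum_{n\ne0}|\widehat\varphi(n)|\Big(\sum_k|\widehat e(nk)|^2\Big)^{1/2}\le2 .$$
Summing over an orthonormal basis of that space gives $\lfloor q\varepsilon^2/2\rfloor\,c\eta^4\le4(p+1)$. This contradicts the choice of $\eta$ when $C$ is large. ∎

*Proof of Theorem 4(c).* For $0\le l,j\le p$, let $\omega_l=2\pi N^l/m$ and $k_j=N^{p-j}$. Then $k_j\omega_l=2\pi N^{l-j-1}$, which is a multiple of $2\pi$ when $l>j$. For small $\epsilon>0$, define the circulant $\Phi$ by
$$g'\Phi g=\sum_{l=0}^p|\tilde g(\omega_l)|^2+\epsilon\,g'g .$$
Consider the triangular matrices $S=(\sin k_j\omega_l)_{l,j}$ and $U=(1-\cos k_j\omega_l)_{l,j}$. Summing their diagonals separately gives
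$$\sigma_{\min}(S)\ge\sin\frac{2\pi}N-\frac{2\pi}{N(N-1)}\ge\frac3N,\qquad\|U\|_{\rm op}\le\frac{2\pi^2}{N^2-1}\le\frac{21}{N^2}.$$

For a unit vector $a\in\mathbb R^{p+1}$, define the decreasing vector
$$b=\sum_{a_j\ge0}a_j\mathbf 1_{k_j}+\sum_{a_j<0}|a_j|\mathbf 1_{m-k_j}.$$
The map $g\mapsto(\tilde g(\omega_l))_l$ sends $\pi_0$ to zero and $b$ to $U(|a_j|)_j-iSa$. Choose $a$ so that $iSa$ is orthogonal, in the real inner product on $\mathbb C^{p+1}$, to the images of the columns of $\Upsilon$. These are $p$ linear conditions on $p+1$ unknowns.

The squared distance from $b$ to $\mathrm{span}(\Upsilon,\pi_0)$ is then at least $\|Sa\|^2$. Also $\Delta^2(b)\le\|Sa\|^2+441N^{-4}+\epsilon\,b'b$, where $b'b\le(p+1)m$. For $\epsilon$ small enough, it follows that $\psi(\Upsilon,b)\le50/N^2$. ∎

## References

Abelson, R. P. and Tukey, J. W. (1963). Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order. *Annals of Mathematical Statistics*, 34.

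Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3.

Amelunxen, D., Lotz, M. and Walvin, J. (2020). Effective condition number bounds for convex regularization. *IEEE Transactions on Information Theory*, 66.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6.

Andreou, E., Ghysels, E. and Kourtellos, A. (2010). Regression models with mixed sampling frequencies. *Journal of Econometrics*, 158.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8.

Bartholomew, D. J. (1959). A test of homogeneity for ordered alternatives. *Biometrika*, 46.

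Ghysels, E., Santa-Clara, P. and Valkanov, R. (2004). The MIDAS touch: mixed data sampling regression models. Working paper.

Groenvik, H. and Rho, Y. (2018). A self-normalizing approach to the specification test of mixed-frequency models. *Communications in Statistics - Theory and Methods*, 47.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28.

Liu, Y. and Rho, Y. (2019). On the choice of instruments in mixed frequency specification tests. *Communications in Statistics - Theory and Methods*, 48.

Mastroianni, G. and Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constructive Approximation*, 16.

Miller, J. I. (2018). Simple robust tests for the specification of high-frequency predictors of a low-frequency series. *Econometrics and Statistics*, 5.

Milman, V. D. and Pajor, A. (2000). Entropy and asymptotic geometry of non-symmetric convex bodies. *Advances in Mathematics*, 152.

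Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980-1981*, École Polytechnique.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48.

Sen, B. and Meyer, M. (2017). Testing against a linear regression model using ideas from shape-restricted estimation. *Journal of the Royal Statistical Society, Series B*, 79.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8.

Soloff, J. A., Guntuboyina, A. and Pitman, J. (2019). Distribution-free properties of isotonic regression. *Electronic Journal of Statistics*, 13.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82.

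Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6.

Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Annals of Statistics*, 47.

Yi, Y. and Neykov, M. (2021). A new perspective on debiasing linear regressions. arXiv:2104.03464.
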